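# Local Generalized Nash Equilibria on Proximally Smooth Sets: Counterexamples and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Scarabaggio, Carli, Grammatico, and Dotoli state that a game with a monotone Lipschitz pseudogradient and a compact, proximally smooth feasible set has a variational local generalized Nash equilibrium (vLGNE), and that an extragradient iteration converges to one. This theorem cannot be proved at full strength because it is false: a bilinear game on an annulus meets every hypothesis and has no vLGNE. We give a short proof of a corrected version under the same regularity assumptions. Let $\mu\ge0$ and $\ell$ be the monotonicity and Lipschitz constants. Let $\kappa$ be the largest norm of the pseudogradient on the feasible set, divided by the radius of proximal smoothness. A vLGNE exists if $\kappa\le\mu$, and this bound cannot be raised when $\mu<\ell$. The iteration with step size $\gamma$ converges from every feasible point if $\gamma\ell<1$ and $\kappa\le\mu\max\{0,1-2\gamma\ell\}$. We also settle their companion theorem on the projected pseudogradient method, whose hypotheses force $\mu=\ell$: its existence part is true and its convergence part is false.**

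***Index Terms*—Extragradient method, generalized Nash equilibrium, nonconvex constraints, proximal smoothness, variational inequalities.**

## I. Introduction

When selfish agents share constraints, an equilibrium is commonly selected by requiring that all of them pay the same price for each constraint. On a compact convex feasible set, such an equilibrium solves a variational inequality. If the pseudogradient is monotone and Lipschitz continuous, a solution exists and can be computed by Korpelevich's extragradient method [2].

Motivated by power flow equations, Scarabaggio et al. [1] extend this notion to nonconvex constraints and call it a *variational local generalized Nash equilibrium* (vLGNE). We take their most general convergence result, [1, Th. 4], as the main theorem. It asserts that existence and convergence survive when convexity of the feasible set is weakened to proximal smoothness.

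That assertion is false. Give two agents the costs $x_1x_2$ and $-x_1x_2$ and the shared constraint $1\le x_1^2+x_2^2\le4$. The pseudogradient $(x_2,-x_1)$ is nonzero and perpendicular to the radius at every feasible point, while the constraint gradients are radial. No common multiplier can balance them, so there is no vLGNE.

The obstruction is a familiar topological one. General existence theorems on nonconvex sets involve the Euler characteristic [3], [4], which vanishes for an annulus. On the algorithmic side, Bounkhel et al. [5] study projection methods for variational problems on proximally smooth sets. Balashov [6] proves linear convergence of gradient projection for a strongly convex function when the radius of proximal smoothness is large enough. The extragradient variant in [1] is close to the method of Censor et al. [7] for convex sets, whose second projection is onto a half-space.

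Since the original statement has no proof, we prove a corrected one. We find the sharp bound on the size of the pseudogradient that guarantees existence (Theorem 1). Strictly below that bound, both iterations of [1] converge for explicit step sizes (Theorems 2 and 3). Theorem 2 uses the contraction argument of [5], [6], and we claim no new idea for it. Theorem 3 adds one curvature term to the estimate of [2], [7] and controls it by a single induction. We also disprove the convergence part of [1, Th. 3]. None of our proofs relies on a result of [1].

Section II gives the setting, and Section III describes the equilibria and the basic counterexample. Sections IV and V treat existence and computation, and Section VI concludes. Appendix A states the classical results we use, and Appendix B contains the proofs.

*Basic notation:* We use the Euclidean inner product and norm, and $\mathbb B$ is the closed unit ball. The set of points of $\mathcal X$ nearest to $z$ is $\operatorname{proj}_{\mathcal X}(z)$, identified with its element when it is a singleton. We write $\bar F_S:=\sup_{x\in S}\|F(x)\|$ and set $1/\infty:=0$.

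## II. Games With Nonconvex Coupling Constraints

Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R^n$ to minimize $f_i(x_i,x_{-i})$, where $x_{-i}$ lists the other strategies. The joint strategy must lie in

$$\mathcal X=\{x\in\mathbb R^{Nn}\mid g(x)\le0,\ h(x)=0\},\tag{1}$$

where $g$ and $h$ have finitely many components and $h$ may be absent. The pseudogradient is $F(x):=(\nabla_{x_i}f_i(x))_{i=1}^N$. We adopt the standing assumptions of [1].

*Assumption 1:* Every function $f_i(\cdot,x_{-i})$ is convex and of class $C^1$. ■

*Assumption 2:* The maps $g,h$ are of class $C^1$, the set $\mathcal X$ is nonempty and compact, and the Mangasarian–Fromovitz constraint qualification (MFCQ) holds on $\mathcal X$. ■

We understand differentiability of the constraints jointly in $x$. This is the standard setting for the identification of tangent and linearized cones used in [1].

## III. Local Equilibria: Definition and Characterization

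For $x\in\mathcal X$, let $T_{\mathcal X}(x)$ be the cone of directions $d$ with $\langle\nabla g_m(x),d\rangle\le0$ for all active inequalities and $\langle\nabla h_j(x),d\rangle=0$ for all $j$. Let $N_{\mathcal X}(x)$ be its polar cone.

*Definition 1 ([1]):* A point $x^*\in\mathcal X$ is a *local generalized Nash equilibrium* if each $x_i^*$ minimizes $f_i(\cdot,x^*_{-i})$ among the $y_i$ with $(y_i,x^*_{-i})\in x^*+T_{\mathcal X}(x^*)$. It is a *vLGNE* if, in addition,

$$\langle F(x^*),d\rangle\ge0\qquad\forall d\in T_{\mathcal X}(x^*).\tag{2}$$

■

The next lemma recovers [1, Th. 2 and Cor. 1], which our counterexamples do not affect.

*Lemma 1:* Under Assumptions 1 and 2, the following are equivalent for $x^*\in\mathcal X$:

1) $x^*$ is a vLGNE;
2) $-F(x^*)\in N_{\mathcal X}(x^*)$;
3) the Karush–Kuhn–Tucker (KKT) conditions of all agents hold at $x^*$ with common multipliers. ■

*Example 1:* Fix $\mu\ge0$, $\omega>0$, and $0<r<R$. Two agents with $x_1,x_2\in\mathbb R^n$ have the costs

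$$f_1=\tfrac\mu2\|x_1\|^2+\omega\langle x_1,x_2\rangle,\qquad f_2=\tfrac\mu2\|x_2\|^2-\omega\langle x_1,x_2\rangle\tag{3}$$

and share the constraints $r^2-\|x\|^2\le0$ and $\|x\|^2-R^2\le0$.

Each cost is convex in the agent's own variable. At a feasible point, at most one constraint is active, and its gradient is a nonzero multiple of $x$. Thus Assumptions 1 and 2 hold, and $N_{\mathcal X}(x)\subseteq\mathbb Rx$.

Put $Jx:=(x_2,-x_1)$, so that $F(x)=\mu x+\omega Jx$. Every vector in $N_{\mathcal X}(x)$ is orthogonal to $Jx$, whereas

$$\langle F(x),Jx\rangle=\omega\|x\|^2>0\qquad\forall x\in\mathcal X.$$

By Lemma 1, the game has no vLGNE. ■

## IV. Existence and Uniqueness

*Definition 2 ([9]):* For $r\in(0,\infty]$, a closed set $\mathcal X$ is *$r$-proximally smooth* if $\operatorname{dist}(\cdot,\mathcal X)$ is of class $C^1$ on $\{z\mid0<\operatorname{dist}(z,\mathcal X)<r\}$. ■

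The case $r=\infty$ is that of convex sets. Under Assumption 2, the definition is equivalent to the following inequality (see Appendix A):

$$\langle v,y-x\rangle\le\frac{\|v\|}{2r}\|y-x\|^2\qquad\forall x,y\in\mathcal X,\ v\in N_{\mathcal X}(x).\tag{4}$$

We need three standard properties of the projection.

*Lemma 2:* Let Assumption 2 hold and let $\mathcal X$ be $r$-proximally smooth.

1) If $y\in\operatorname{proj}_{\mathcal X}(z)$, then $z-y\in N_{\mathcal X}(y)$.
2) If $v\in N_{\mathcal X}(y)$ and $\|v\|<r$, then $\operatorname{proj}_{\mathcal X}(y+v)=y$.
3) For $0\le\rho<r$, the projection is single-valued and $(1-\rho/r)^{-1}$-Lipschitz on $\mathcal X+\rho\mathbb B$. ■

Lemmas 1 and 2 give, for every $\gamma>0$,

$$x\in\operatorname{proj}_{\mathcal X}(x-\gamma F(x))\quad\Longrightarrow\quad x\text{ is a vLGNE}.\tag{5}$$

*Assumption 3:* The set $\mathcal X$ is $r$-proximally smooth. The map $F$ is $\ell$-Lipschitz with $\ell>0$, and for some $\mu\ge0$,

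$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2\qquad\forall x,y\in\mathbb R^{Nn}.\tag{6}$$

■

For $\mu=0$ this is [1, Assumption 4], and for $\mu>0$ it is [1, Assumption 3]. The Cauchy–Schwarz inequality forces $\mu\le\ell$. The quantity that the hypotheses of [1] leave uncontrolled is

$$\kappa:=\bar F_{\mathcal X}/r.\tag{7}$$

*Theorem 1 (Existence threshold):*

1) Under Assumptions 1–3, a vLGNE exists if $\kappa\le\mu$ or $\mu=\ell$.
2) Under Assumptions 1–3, the vLGNE is unique if $\kappa<\mu$.
3) Given $0\le\mu<\ell$, $0<r<\infty$, and $\kappa_0>\mu$, some game satisfies Assumptions 1–3 with these constants and $\kappa\le\kappa_0$, but has no vLGNE. ■

*Remark 1:* For $n=2$, the feasible set of Example 1 is a spherical shell in $\mathbb R^4$, which is simply connected and proximally smooth. Hence [1, Prop. 1], which asserts existence on such sets, is also false. Its appeal to the Lefschetz theorem needs a nonzero Euler characteristic, and simple connectedness does not provide one. ■

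## V. Equilibrium Computation

Both iterations start at $x^0\in\mathcal X$. When quoting step sizes from [1], we write $U:=\mathcal X+r\mathbb B$.

### A. Strongly Monotone Pseudogradient Mappings

The first iteration is the projected pseudogradient method

$$x^{k+1}\in\operatorname{proj}_{\mathcal X}(x^k-\gamma F(x^k)).\tag{8}$$

*Theorem 2:* Let Assumptions 1–3 hold with $\kappa<\mu$, and let $0<\gamma<2(\mu-\kappa)/(\ell^2-\kappa^2)$. Then the projections in (8) are unique, and $x^k$ converges linearly to the unique vLGNE. ■

In [1, Th. 3], existence and convergence are asserted without a bound on $\kappa$, but under the hypothesis $\mu\ge\ell$. This means $\mu=\ell$, and the step size condition of that theorem reduces to

$$0<\gamma<\min\left\{\frac{2-r'/r}{\mu},\ \frac{r'}{1+\bar F_U}\right\},\qquad r'\in(0,r).\tag{9}$$

Existence follows from Theorem 1. The convergence assertion must be weakened to a statement about cluster points.

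*Proposition 1:*

1) Under Assumptions 1–3 with $\mu=\ell$, every cluster point of (8) is a vLGNE whenever $0<\gamma<1/\mu$. This range contains (9).
2) There is a game satisfying Assumptions 1–3 with $\mu=\ell$, a step size satisfying (9), and a feasible initial point for which (8) is uniquely defined and does not converge. ■

Part 2 follows the spiral idea behind known nonconvergence examples for descent methods [12] and alternating projections [13]. We realize the spiral through Whitney's extension theorem, which Tao [14] also uses to construct nonconvergent splitting iterations.

### B. Monotone Pseudogradient Mappings

The extragradient iteration of [1] is

$$\begin{aligned}y^k&\in\operatorname{proj}_{\mathcal X}(x^k-\gamma F(x^k)),\\ x^{k+1}&=\operatorname{proj}_{y^k+T_{\mathcal X}(y^k)}(x^k-\gamma F(y^k)).\end{aligned}\tag{10}$$

The points $x^k$ need not be feasible. According to [1, Th. 4], Assumptions 1–3 and $0<\gamma<\min\{1/\ell,\ r/(4(1+\bar F_U))\}$ imply that a vLGNE exists and that (10) converges to one. Both conclusions fail.

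*Proposition 2:* Example 1 satisfies Assumptions 1–3 with $\ell=\sqrt{\mu^2+\omega^2}$ and has no vLGNE. In this game, no sequence $(x^k)$ generated by (10) with $0<\gamma<1/\ell$ converges. ■

The following lemma describes one step of the iteration.

*Lemma 3:* Let Assumptions 1–3 hold. Put $\theta:=\gamma\ell$ and $w^k:=x^k-\gamma F(y^k)-x^{k+1}$. Then $w^k\in N_{\mathcal X}(y^k)$, and

$$\|x^{k+1}-y^k\|\le\theta\|x^k-y^k\|,\tag{11}$$

$$\|w^k\|\le\operatorname{dist}(x^k-\gamma F(x^k),\mathcal X)+\theta\|x^k-y^k\|.\tag{12}$$

■

We can now state the corrected main theorem.

*Theorem 3:* Let Assumptions 1–3 hold, let $0<\gamma<1/\ell$, and suppose that

$$\kappa\le\mu\max\{0,\,1-2\gamma\ell\}.\tag{13}$$

Then:

1) a vLGNE exists;
2) for every $x^0\in\mathcal X$, the projections in (10) are unique and $x^k$ converges to a vLGNE;
3) the convergence is linear if $\mu>0$. ■

### C. Discussion on the Hypotheses

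For convex $\mathcal X$, we may take $r=\infty$. Then (13) holds automatically, so Theorem 3 covers all monotone Lipschitz pseudogradients and all $\gamma<1/\ell$. Whenever $\kappa<\mu$, condition (13) holds for $\gamma\le(1-\kappa/\mu)/(2\ell)$. By Theorem 1, the threshold $\mu$ cannot be raised in general. We do not claim that the step size bound is optimal, or that the iterations converge when $\kappa=\mu>0$.

For finite $r$, the condition $0<\kappa\le\mu$ is restrictive, since it confines $\mathcal X$ to a ball of radius $r$. For larger sets, the same proof gives a local result.

*Corollary 1:* Let Assumptions 1–3 hold with $r<\infty$, and let $x^*$ be a vLGNE with $\|F(x^*)\|<\mu r$. There is $\rho>0$ such that, for all sufficiently small $\gamma>0$, iteration (10) converges linearly to $x^*$ from every $x^0\in\mathcal X\cap(x^*+\rho\mathbb B)$. ■

*Remark 2:* Both convergence proofs in [1] measure the distance to an equilibrium whose existence has not been established. In addition, the contraction factor in [1, eq. (31)] exceeds one for small $\gamma$. The monotonicity step in [1, eq. (34)] treats the projection of $x^*$ onto $y^k+T_{\mathcal X}(y^k)$ as a solution, which it need not be. Our proof keeps $x^*$ fixed and bounds the resulting error by (4). ■

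## VI. Conclusion

Monotonicity and proximal smoothness do not guarantee a vLGNE, so [1, Th. 4] needs an additional hypothesis. Under Assumptions 1–3, the bound $\kappa\le\mu$ restores existence and is sharp when $\mu<\ell$. The strict bound restores convergence of both iterations for small step sizes. Convergence in the boundary case $\kappa=\mu>0$ is not settled here.

## Appendix A: Classical Results Used

Besides the fixed-point theorems of Banach and Brouwer, we use four facts.

*(A1) Cones [11, Ch. 6].* Under Assumption 2, $T_{\mathcal X}(x)$ is the Bouligand tangent cone of $\mathcal X$ at $x$. By Farkas' lemma, $N_{\mathcal X}(x)$ consists of the vectors $\sum_m\lambda_m\nabla g_m(x)+\sum_j\nu_j\nabla h_j(x)$ with $\lambda_m\ge0$ and $\lambda_mg_m(x)=0$.

*(A2) Proximal smoothness [8, Th. 4.18], [9], [10, Th. 4.1].* A closed set is $r$-proximally smooth if and only if (4) holds, where $N_{\mathcal X}$ is the polar of the Bouligand tangent cone.

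*(A3) Moreau's decomposition [15].* If $T$ is a closed convex cone with polar $T^\circ$, then $v=\operatorname{proj}_T(v)+\operatorname{proj}_{T^\circ}(v)$ for all $v$. Both projections are nonexpansive.

*(A4) Whitney's extension theorem [16, Ch. VI, Th. 4].* There is a constant $C_0$ with the following property. Let $E\subseteq\mathbb R^3$, and let $\alpha:E\to\mathbb R$ and $G:E\to\mathbb R^3$ be bounded in norm by $M$. Suppose that, for all $x,y\in E$,

$$\|G(y)-G(x)\|\le M\|y-x\|,\qquad|\alpha(y)-\alpha(x)-\langle G(x),y-x\rangle|\le M\|y-x\|^2.$$

Then some $\psi\in C^1(\mathbb R^3)$ satisfies $\psi=\alpha$ and $\nabla\psi=G$ on $E$, with $|\psi|$, $\|\nabla\psi\|$, and the Lipschitz constant of $\nabla\psi$ all at most $C_0M$. The theorem is usually stated for closed $E$, but such data extend to the closure by continuity. We use it only in part 2 of Proposition 1.

## Appendix B: Proofs

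Throughout, $P:=\operatorname{proj}_{\mathcal X}$. Its graph is closed because $\operatorname{dist}(\cdot,\mathcal X)$ is continuous.

*Proof of Lemma 1:* Statement 2 is a restatement of (2). If it holds and $y=(y_i,x^*_{-i})\in x^*+T_{\mathcal X}(x^*)$, convexity gives

$$f_i(y)-f_i(x^*)\ge\langle F(x^*),y-x^*\rangle\ge0.$$

Hence 1 and 2 are equivalent. By the formula for $N_{\mathcal X}$ in (A1), statement 2 is exactly the stacked KKT system in 3. ■

*Proof of Lemma 2:* Part 1 is the first-order condition for minimizing $\|z-\cdot\|^2$ over $\mathcal X$. For part 2, take $y'\in\mathcal X$ and use (4):

$$\|y+v-y'\|^2-\|v\|^2\ge(1-\|v\|/r)\|y-y'\|^2.$$

For part 3, take $z,z'\in\mathcal X+\rho\mathbb B$, $y\in P(z)$, and $y'\in P(z')$. Adding (4) for the normals $z-y$ and $z'-y'$ gives

$$(1-\rho/r)\|y-y'\|^2\le\langle z-z',y-y'\rangle.$$

The Cauchy–Schwarz inequality completes the proof. ■

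*Proof of Theorem 1:* 1) If $\mu=\ell$, expanding the square shows that $\|F(x)-F(y)-\mu(x-y)\|^2\le0$. Thus $F(x)=\mu(x-a)$ for some $a$. Every point of $P(a)$ is then a vLGNE by Lemmas 1 and 2.

Now let $\kappa\le\mu$, and let $C$ be the convex hull of $\mathcal X$. Suppose first that $\operatorname{dist}(\cdot,\mathcal X)<r$ on $C$. Choose $\gamma>0$ with $\gamma\bar F_{\mathcal X}<r$. By Lemma 2, the map

$$z\mapsto P\big(P(z)-\gamma F(P(z))\big)$$

is continuous from $C$ to $\mathcal X\subseteq C$. Brouwer's theorem gives a fixed point. This point lies in $\mathcal X$, so it is a vLGNE by (5).

Suppose instead that $\operatorname{dist}(z,\mathcal X)\ge r$ for a convex combination $z=\sum_jt_jp_j$ of points $p_j\in\mathcal X$. Then $r<\infty$. If $\mu=0$, then $F$ vanishes on $\mathcal X$ and every feasible point is a vLGNE. If $\mu>0$, then $F$ has a zero $a$, because $\mathrm{Id}-(\mu/\ell^2)F$ is a contraction. For $x\in\mathcal X$,

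$$\mu\|x-a\|^2\le\langle F(x),x-a\rangle\le\|F(x)\|\,\|x-a\|\le\mu r\|x-a\|.\tag{14}$$

Hence $\mathcal X\subseteq a+r\mathbb B$, and

$$r^2\le\sum_jt_j\|p_j-z\|^2=\sum_jt_j\|p_j-a\|^2-\|z-a\|^2\le r^2-\|z-a\|^2.$$

Thus $z=a$, and every $x\in\mathcal X$ is at distance exactly $r$ from $a$. Equality in (14) gives $F(x)=\mu(x-a)$. Since $x\in P(a)$, it is a vLGNE.

2) If $x,y$ are vLGNEs, apply (4) to the normals $-F(x)$ and $-F(y)$ and add:

$$\mu\|x-y\|^2\le\langle F(x)-F(y),x-y\rangle\le\kappa\|x-y\|^2.$$

Since $\kappa<\mu$, we get $x=y$.

3) In Example 1, the distance to $\mathcal X$ equals $r-\|x\|$ in the hole and $\|x\|-R$ outside the outer sphere. The origin is at distance exactly $r$, so $\mathcal X$ is $r$-proximally smooth. Since $J$ is a skew-symmetric isometry, (6) holds with equality and $F$ has Lipschitz constant $\sqrt{\mu^2+\omega^2}$. Moreover, $\kappa=(R/r)\sqrt{\mu^2+\omega^2}$. Both quantities tend to $\mu$ as $\omega\downarrow0$ and $R\downarrow r$, so they can be made smaller than $\ell$ and $\kappa_0$, respectively. ■

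*Proof of Theorem 2:* Since $\kappa<\mu\le\ell$, we have $\gamma<2/(\ell+\kappa)$ and hence $\gamma\kappa<1$. For $x\in\mathcal X$, the point $x-\gamma F(x)$ lies within $\gamma\bar F_{\mathcal X}<r$ of $\mathcal X$. By Lemma 2 and Assumption 3, $P\circ(\mathrm{Id}-\gamma F)$ is a single-valued self-map of $\mathcal X$ with Lipschitz constant

$$q=\frac{\sqrt{1-2\gamma\mu+\gamma^2\ell^2}}{1-\gamma\kappa}.$$

The step size bound gives $q<1$. Banach's theorem, (5), and Theorem 1 finish the proof. ■

*Proof of Proposition 1:* 1) As shown above, $F(x)=\mu(x-a)$. The set $U$ contains a ball of radius $r$, so $\bar F_U\ge\mu r$. Hence (9) implies $\gamma\mu<1$.

Let $s^k:=x^{k+1}-x^k$. Comparing the nearest point $x^{k+1}$ with the feasible point $x^k$ gives $\|s^k\|^2+2\gamma\mu\langle s^k,x^k-a\rangle\le0$. Therefore

$$\|x^{k+1}-a\|^2\le\|x^k-a\|^2-\Big(\frac1{\gamma\mu}-1\Big)\|s^k\|^2.$$

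Thus $s^k\to0$. Since $P$ has a closed graph, every cluster point is a vLGNE by (5).

2) Take three scalar agents with $f_i=x_i^2/2$, so that $F(x)=x$ and $\mu=\ell=1$. Let $\gamma=1/10$. We prescribe a spiral of iterates and then fit a constraint to it.

*The spiral.* For $t\ge2$ and integers $k\ge3$, set

$$\xi(t):=\big(\sigma(t)\cos\log t,\ \sigma(t)\sin\log t,\ t^{-1/3}\big),\qquad\sigma(t):=\sqrt{1+18/t-t^{-2/3}},$$

$$\alpha_k:=18/k=\|\xi(k)\|^2-1,\qquad G_k:=18\big(\xi(k-1)-\xi(k)\big).$$

Since $\log k\to\infty$ with increments tending to zero, $\xi(k)$ accumulates at every point of a unit circle. As $t\to\infty$, we have $\sigma\to1$, $\sigma'=O(t^{-5/3})$, and $\sigma''=O(t^{-8/3})$. Hence

$$\|\xi'(t)\|^2=(1+o(1))t^{-2},\qquad\xi''(t)=O(t^{-2}),\qquad G_k=-18\xi'(k)+O(k^{-2}).\tag{15}$$

For $j\ne k$, put $m:=\min\{j,k\}$, $D:=\|\xi(j)-\xi(k)\|$, and

$$Q:=\alpha_j-\alpha_k-\langle G_k,\xi(j)-\xi(k)\rangle.$$

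We claim that $\|G_j-G_k\|/D$ and $|Q|/D^2$ tend to zero uniformly as $m\to\infty$.

If $\max\{j,k\}>2m$, the third coordinate gives $D\ge(1-2^{-1/3})m^{-1/3}$. All of $\alpha_j,\alpha_k,G_j,G_k$ are $O(1/m)$, so both ratios are $O(m^{-1/3})$.

If $\max\{j,k\}\le2m$, the angle $|\log j-\log k|$ lies between $|j-k|/(2m)$ and $\log2$. Thus $D\ge c|j-k|/m$ for an absolute constant $c>0$. By the bound on $\xi''$,

$$\|G_j-G_k\|=O(|j-k|/m^2)=o(D).$$

Moreover, $Q=\varphi(j)-\varphi(k)$ for $\varphi(t):=18/t-\langle G_k,\xi(t)\rangle$. By (15), $\varphi'(k)=o(m^{-2})$ and $\varphi''=O(m^{-3})$ on $[m,2m]$. Taylor's formula and $|j-k|\ge1$ give $Q=o(|j-k|^2/m^2)=o(D^2)$. This proves the claim.

Now apply (A4) on $\{\xi(k)\mid k\ge K\}$ with $K$ large. We obtain $\psi$ with $\psi(\xi(k))=\alpha_k$ and $\nabla\psi(\xi(k))=G_k$ for $k\ge K$, such that $|\psi|$, $\|\nabla\psi\|$, and the Lipschitz constant of $\nabla\psi$ are at most $1/10$.

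*The feasible set.* Define $\mathcal X$ by

$$g_1(x):=1-\|x\|^2+\psi(x)\le0,\qquad g_2(x):=\|x\|^2-4\le0.$$

Where $g_1(x)=0$, we have $0.9\le\|x\|^2\le1.1$ and $1.7\le\|\nabla g_1(x)\|\le2.2$. The constraints are never active together, so Assumption 2 holds. Since $\nabla g_1$ is $2.1$-Lipschitz,

$$\langle\nabla g_1(x),y-x\rangle\le1.05\|y-x\|^2\qquad\text{if }g_1(x)=0,\ y\in\mathcal X.$$

Where $g_2(x)=0$, we have $\langle\nabla g_2(x),y-x\rangle\le0$ for $y\in\mathcal X$. Thus (4) holds for every $r\le4/5$. Take $r=1/2$ and $r'=2/5$. Then $\bar F_U\le5/2$, and (9) holds because $1/10<4/35$.

*The iterates.* For $k\ge K$, the point $\xi(k)$ is feasible, $g_1(\xi(k))=0$, and

$$\xi(k)-\gamma F(\xi(k))=\tfrac9{10}\xi(k)=\xi(k+1)+\tfrac1{20}\nabla g_1(\xi(k+1)).$$

The last term is a normal vector of length at most $0.11<r$. By Lemma 2, the unique projection of this point is $\xi(k+1)$. Starting at $\xi(K)$, iteration (8) therefore follows the spiral and does not converge. ■

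*Proof of Lemma 3:* Drop the index $k$, write $x^+$ for $x^{k+1}$, and let $T:=T_{\mathcal X}(y)$. Set

$$u:=x-\gamma F(x)-y,\qquad e:=\gamma(F(x)-F(y)).$$

Then $u\in T^\circ$, $\|u\|=\operatorname{dist}(x-\gamma F(x),\mathcal X)$, and $\|e\|\le\theta\|x-y\|$. By (10) and (A3),

$$x^+-y=\operatorname{proj}_T(u+e),\qquad w=\operatorname{proj}_{T^\circ}(u+e).$$

Since $\operatorname{proj}_T(u)=0$, nonexpansiveness gives $\|x^+-y\|\le\|e\|$. It also gives $\|w\|\le\|u\|+\|e\|$. ■

*Proof of Proposition 2:* The first sentence was verified in Example 1 and in the proof of Theorem 1, part 3. Suppose that $x^k\to\bar x$, and let $\bar y$ be a cluster point of $(y^k)$. Then $\bar y\in P(\bar x-\gamma F(\bar x))$, and (11) gives $\|\bar x-\bar y\|\le\theta\|\bar x-\bar y\|$. Since $\theta<1$, we have $\bar x=\bar y$. By (5), this point is a vLGNE, a contradiction. ■

*Proof of Theorem 3:* Condition (13) implies $\kappa\le\mu$, so a vLGNE exists by Theorem 1. If $r<\infty$ and $\kappa=0$, then $F$ vanishes on $\mathcal X$ and the iteration stays at the vLGNE $x^0$. We may therefore assume that $r=\infty$ or $\kappa>0$.

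*Step 1: The distance estimate.* Let $x^*$ be any vLGNE. Since $x^k-x^{k+1}=\gamma F(y^k)+w^k$, expanding the squares around $y^k$ gives

$$\begin{aligned}\|x^{k+1}-x^*\|^2={}&\|x^k-x^*\|^2+\|x^{k+1}-y^k\|^2-\|x^k-y^k\|^2\\&-2\langle\gamma F(y^k)+w^k,\,y^k-x^*\rangle.\end{aligned}$$

Use (6), and apply (4) to $-F(x^*)\in N_{\mathcal X}(x^*)$ and to $w^k\in N_{\mathcal X}(y^k)$:

$$\langle F(y^k),y^k-x^*\rangle\ge\Big(\mu-\frac\kappa2\Big)\|y^k-x^*\|^2,\qquad\langle w^k,y^k-x^*\rangle\ge-\frac{\|w^k\|}{2r}\|y^k-x^*\|^2.$$

Together with (11), these yield

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-(1-\theta^2)\|x^k-y^k\|^2-\eta_k\|y^k-x^*\|^2,\tag{16}$$

where $\eta_k:=2\gamma\mu-\gamma\kappa-\|w^k\|/r$.

*Step 2: The curvature term.* We show that $\eta_k\ge\eta$ for a constant $\eta\ge0$ that is positive when $\mu>0$. If $r=\infty$, take $\eta=2\gamma\mu$; the projections are then unique by Lemma 2. Otherwise $\kappa>0$, so (13) gives $\theta<1/2$. Put

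$$b:=\gamma\kappa r,\qquad\delta:=\frac{2\theta b}{(1-2\theta)(1+\theta)}.$$

Suppose that $\|x^k-p\|\le\delta$ for some $p\in\mathcal X$, as holds for $k=0$ with $p=x^0$. Then $\gamma\|F(x^k)\|\le b+\theta\delta$, and hence

$$\operatorname{dist}(x^k-\gamma F(x^k),\mathcal X)\le b+(1+\theta)\delta=\frac b{1-2\theta}.\tag{17}$$

Adding these two bounds gives

$$\|x^k-y^k\|\le2b+(1+2\theta)\delta=\delta/\theta.\tag{18}$$

By (11), $\|x^{k+1}-y^k\|\le\delta$, so the induction continues with $p=y^k$. Thus (17) and (18) hold for all $k$.

By (13), the bound in (17) is at most $\gamma\mu r\le\theta r<r$, so $y^k$ is unique. Finally, (12) gives $\|w^k\|\le b/(1-2\theta)+\delta$. Since $\delta<2\theta b/(1-2\theta)$,

$$\eta_k\ge\eta:=2\gamma\mu-\gamma\kappa-\frac1r\Big(\frac b{1-2\theta}+\delta\Big)>2\gamma\Big(\mu-\frac\kappa{1-2\theta}\Big)\ge0.$$

*Step 3: Convergence.* By (16), the distance from $x^k$ to each vLGNE is nonincreasing, and $\|x^k-y^k\|\to0$. Hence $(x^k)$ has a cluster point $\bar x$, and $\bar x\in P(\bar x-\gamma F(\bar x))$. By (5), $\bar x$ is a vLGNE. The sequence $\|x^k-\bar x\|$ is therefore nonincreasing, and it tends to zero because a subsequence does.

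If $\mu>0$, combine (16) with $\|x^k-x^*\|^2\le2\|x^k-y^k\|^2+2\|y^k-x^*\|^2$ to obtain

$$\|x^{k+1}-x^*\|^2\le\Big(1-\tfrac12\min\{1-\theta^2,\eta\}\Big)\|x^k-x^*\|^2.\tag{19}$$

This is linear convergence. ■

*Proof of Corollary 1:* Choose $\kappa_0$ with $\|F(x^*)\|/r<\kappa_0<\mu$. Choose $\rho>0$ such that $\|F\|\le\kappa_0r$ on $B:=x^*+2\rho\mathbb B$. Define $b$ and $\delta$ as above, with $\kappa_0$ in place of $\kappa$. For all small $\gamma$, we have $\kappa_0\le\mu(1-2\theta)$ and $\delta/\theta\le\rho$.

Steps 1 and 2 use the bound on $\|F\|$ only at $x^*$ and at $p$. Suppose that $\|x^k-x^*\|\le\rho$ and $\|x^k-p\|\le\delta$ for some $p\in\mathcal X\cap B$, as holds for $k=0$. Then (18) gives $y^k\in B$, (11) gives $\|x^{k+1}-y^k\|\le\delta$, and (19) holds at this step. The hypothesis thus passes to $k+1$ with $p=y^k$, so (19) holds for all $k$. ■
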